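# On the solution sets of a market equilibrium problem with quadratic objectives

Claude

*Autonomous unpublished manuscript*

**Abstract:** The equilibrium problem of Naniewicz (2002) is studied for separable, strictly convex quadratic objectives and equal budgets, with no bound on the numbers of traders and goods. Up to homeomorphism, its solution sets are exactly the nonempty compact semialgebraic sets. For rational data, finding an exact solution is FIXP-complete, deciding whether there is more than one is $\exists\mathbb R$-complete, and a unique solution need not be expressible by radicals. All of this remains true when every trader minimizes the Euclidean distance to an ideal bundle. The proof rests on an exact cancellation of poles in the traders' expenditures.

**Keywords:** Fisher market, quadratic objectives, variational inequalities, universality, FIXP.

## 1. Introduction

Let $m$ traders, each holding one unit of money, share fixed supplies of $n$ goods. At prices $\pi\in\mathbb R^n_+$, trader $j$ buys the affordable bundle that minimizes a strictly convex quadratic function $V_j$. Naniewicz (2002, Theorem 5) proved that equilibrium prices exist. For two traders, two goods and diagonal Hessians, he gave formulas requiring at worst the root of a cubic (Section 8 of that paper). We ask how much can be added to the existence theorem, and whether such formulas can survive, when $m$ and $n$ are arbitrary.

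The obstacle to constructing examples is the rigidity of quadratic objectives. In terms of the budget multipliers, each good contributes two terms to a trader's expenditure. One has a simple pole and an adjustable coefficient. The other has a double pole and a fixed sign, and it cannot be switched off. Making it small does not suffice, since an arbitrarily small error can destroy a curve of solutions or change an algebraic number. We therefore construct a finite family of goods for which these terms can be cancelled exactly along a curve.

The following results are obtained for diagonal Hessians and unrestricted $m,n$:

1. Every nonempty compact semialgebraic set is homeomorphic to the entire solution set of a market, and no other topological types occur (Theorem 4).
2. For a nonempty compact real algebraic set, one can arrange that at every solution all prices and purchases are positive and all budgets are spent (Theorem 4).
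3. For rational data, exact solution is FIXP-complete and deciding nonuniqueness is $\exists\mathbb R$-complete (Theorem 5). A unique solution need not be expressible by radicals (Section 8).
4. Statements 1 and 3 hold even if every Hessian is the identity. Statement 2 then fails (Section 7).

Sections 2 and 3 reduce the problem to a variational inequality on a simplex. Section 4 contains the cancellation. Sections 5 and 6 use it to encode complementarity problems, first with diagonal and then with identity Hessians. Sections 7 and 8 draw the consequences. The markets are specially constructed, and we do not estimate the absolute constants in their size.

The question belongs to the study of multiple equilibria. Mas-Colell (1977) realized any nonempty compact set of positive normalized prices as an equilibrium price set, but with preferences tailored to that set. Generic semialgebraic economies have finitely many equilibria (see Kubler and Schmedders, 2010). For quadratic utilities, Toda and Walsh (2017) found examples with three equilibria, while common utility weights give a classical aggregation and uniqueness result (see Toda and Walsh, 2024, and the Remark in Section 7). Universality theorems for games are due to Datta (2003), Levy (2016), and Vigeral and Viossat (2016).

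On the computational side, Fisher markets with separable piecewise linear concave utilities are PPAD-complete and have rational equilibria (Chen and Teng, 2009, Vazirani and Yannakakis, 2011). FIXP-hardness is known for algebraic excess demand functions (Etessami and Yannakakis, 2010). It is also known for Leontief exchange markets, in which Garg et al. (2017) encode polynomial equations.

The closest method is that of Liu, Tao and Yan (2026) for Hylland–Zeckhauser markets, which have linear utilities and a unit demand constraint. They too pass through a variational inequality made of reciprocals of linear forms, and use dominating weights to force errors to vanish. Their inequality has no double poles. To our knowledge, neither universality nor FIXP-hardness has previously been established for strictly concave quadratic utilities.

## 2. Statement of the problem

Vector inequalities and the positive part $[\,\cdot\,]^+$ are taken coordinatewise. The Euclidean and $\ell^1$ norms are $|\cdot|$ and $|\cdot|_1$, the unit vectors are $e_k$, and $\mathbf 1$ is the vector of ones.

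A *diagonal market* consists of a supply vector $S>0$ in $\mathbb R^n$ and objectives
$$V_j(x)=\tfrac12\langle C_jx,x\rangle-\langle D_j,x\rangle,\qquad j=1,\dots,m,$$
where $C_j$ is diagonal and positive definite and $D_j\in\mathbb R^n_+$. The market is *Euclidean* if every $C_j$ is the identity. In that case $V_j(x)=\frac12|x-D_j|^2$ up to a constant.

**Problem (P).** Find $\pi=(p_i)\in\mathbb R^n_+$ and $x_j=(x_{ji})\in\mathbb R^n_+$ such that each $x_j$ minimizes $V_j$ on $\{x\ge0:\langle\pi,x\rangle\le1\}$ and
$$\sum_jx_j\le S,\qquad\Big\langle\pi,S-\sum_jx_j\Big\rangle=0.\tag{1}$$

This is problem (70)–(71) of Naniewicz (2002) with unit budgets. By the Kuhn–Tucker theorem, $x_j$ is the required minimizer exactly when some $\alpha_j\ge0$ satisfies
$$x_j=[C_j^{-1}(D_j-\alpha_j\pi)]^+,\qquad\langle\pi,x_j\rangle\le1,\qquad\alpha_j(1-\langle\pi,x_j\rangle)=0.\tag{2}$$

We recall existence in a form that will be needed later.

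**PROPOSITION 1.** *The solution set of (P) is nonempty, compact and semialgebraic.*

*Proof.* Put $A_j=1+\frac14\langle C_j^{-1}D_j,D_j\rangle$. On the box
$$0\le x_j\le C_j^{-1}D_j+\mathbf 1,\qquad0\le\alpha_j\le A_j,\qquad0\le p_i\le1+m/S_i,$$
consider the following map, with its values truncated to the box:
$$x_j\mapsto[C_j^{-1}(D_j-\alpha_j\pi)]^+,\qquad\alpha_j\mapsto\alpha_j+\langle\pi,x_j\rangle-1,\qquad\pi\mapsto\pi+\sum_jx_j-S.\tag{3}$$
The first equation of (2) implies
$$\alpha_j\langle\pi,x_j\rangle=\langle D_j-C_jx_j,x_j\rangle\le A_j-1.$$
Hence no fixed point has $\alpha_j=A_j$, and every fixed point satisfies (2). Total spending is then at most $m$, so no $p_i$ is at its upper bound, and (1) follows.

Conversely, the same estimates place every solution of (1)–(2) in the box, where it is a fixed point. The fixed point set is nonempty by Brouwer's theorem, compact and semialgebraic. So is its projection to $(\pi,x)$. ■

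We say that a market *represents* $Y\subset\mathbb R^d$ if, for some good $i$, traders $j_1,\dots,j_d$, and constants $c_1,\dots,c_d$ and $\kappa>0$, the map
$$(\pi,x)\longmapsto(c_1-\kappa x_{j_1i},\dots,c_d-\kappa x_{j_di})\tag{4}$$
is a bijection from the solution set onto $Y$. By compactness it is a homeomorphism. Since $\pi$ determines $x$, the set of equilibrium prices is then also homeomorphic to $Y$. The representation is *rational* if the market data and the constants in (4) are rational.

## 3. Reduction to a simplex

An *expenditure system* for $m$ traders is a finite list of goods. Good $i$ carries a rational number $b_i>0$, a nonzero rational vector $(w_{ji})_j\ge0$, and real numbers $a_{ji}$ such that
$$a_{ji}>b_i\ \text{ if }w_{ji}>0,\qquad a_{ji}=0\ \text{ if }w_{ji}=0.$$
Each trader must have $w_{ji}>0$ for some $i$. Define
$$L_i(\alpha)=\sum_jw_{ji}\alpha_j,\qquad E_j(\alpha)=\sum_i\left(\frac{a_{ji}}{L_i(\alpha)}-\frac{b_iw_{ji}\alpha_j}{L_i(\alpha)^2}\right).\tag{5}$$
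If $\alpha\ge0$ and all $L_i(\alpha)>0$, every summand with $w_{ji}>0$ is positive. Let $\Delta$ be the unit simplex in $\mathbb R^m$.

**Problem (VI).** Find $\alpha\in\Delta$ with all $L_i(\alpha)>0$ and
$$\langle E(\alpha),\tau-\alpha\rangle\le0\qquad\forall\tau\in\Delta.$$

The inequality says that $E_j(\alpha)=\max_kE_k(\alpha)$ whenever $\alpha_j>0$. The use of traders' weights as unknowns goes back to Negishi (1960).

**LEMMA 1.** *An expenditure system determines a diagonal market with the same traders and at most four times as many goods, whose solutions correspond bijectively to those of (VI). Moreover:*

*(i) At every solution $\pi>0$, and the multipliers in (2) are a positive multiple of $\alpha$. If all $w_{ji}>0$, then all $x_j>0$.*

*(ii) The market is Euclidean if all $w_{ji}\in\{0,1\}$.*

*(iii) If some good has all weights equal to 1, then the market has a good allocated in the amounts $c_j-\lambda\alpha_j$, with constants $c_j$ and $\lambda>0$.*

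*The data and these constants are rational if the $a_{ji}$ are.*

*Proof.* Write $b_i$ as a sum of at most four nonzero rational squares. Split the good accordingly, keeping its weights and dividing the $a_{ji}$ in the same proportions. This leaves $E$ unchanged, so we may assume $b_i=\lambda_i^2$ with rational $\lambda_i>0$.

Set $d_{ji}=a_{ji}/\lambda_i$ and $S_i=\sum_jd_{ji}-\lambda_i$. Since $d_{ji}>\lambda_i$ when $w_{ji}>0$, we have $S_i>0$. Let the $i$th diagonal entry of $C_j$ be $1/w_{ji}$ if $w_{ji}>0$, and 1 otherwise. Put $D_j=C_jd_j$. The first equation of (2) becomes $x_{ji}=[d_{ji}-\alpha_jw_{ji}p_i]^+$.

At a solution, $S_i<\sum_jd_{ji}$ forces $p_iL_i(\alpha)>0$. Good $i$ is therefore sold out, that is,
$$\sum_j\min(d_{ji},\alpha_jw_{ji}p_i)=\lambda_i.$$
Every nonzero $d_{ji}$ exceeds $\lambda_i$, so each minimum equals its second argument. Thus
$$p_i=\frac{\lambda_i}{L_i(\alpha)},\qquad x_{ji}=d_{ji}-\lambda_i\frac{w_{ji}\alpha_j}{L_i(\alpha)},\qquad\langle\pi,x_j\rangle=E_j(\alpha).\tag{6}$$
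In particular, $(\pi,x)$ determines $\alpha$. Conversely, (6) gives a solution whenever $\alpha\ge0$, all $L_i(\alpha)>0$, and $E_j(\alpha)\le1$ with equality for $\alpha_j>0$.

The map $E$ is homogeneous of degree $-1$. Hence $\alpha\mapsto\alpha/|\alpha|_1$ takes these vectors bijectively to the solutions of (VI), the inverse being multiplication by $\max_jE_j$. The other assertions follow from the construction and (6). ■

**REMARK.** If $m=2$ and all $w_{ji}>0$, then $E_1-E_2$ has a double pole along each line $L_i=0$. It cannot vanish identically, so (VI) has finitely many solutions. We shall avoid this obstruction by working on a curve that meets the hyperplanes $L_i=0$ only at nonreal points.

## 4. Cancellation of poles

Write $\mathbb R_k[t]$ and $\mathbb C_k[t]$ for the polynomials of degree at most $k$. Consider the disc of quadratics
$$\mathcal Q=\{1+\xi t+(1+\eta)t^2:\ \xi^2+\eta^2\le1/4\}.$$
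Each $q\in\mathcal Q$ is positive on $\mathbb R$ and has one root $\omega_q$ in the upper half-plane. Distinct members of $\mathcal Q$ are coprime.

**LEMMA 2.** *For each $q\in\mathcal Q$, the origin of the real vector space $\mathbb C_4[s]$ is interior to the convex hull of the vectors*
$$\frac{g(s)}{g(\omega_q)^2},\qquad g=\tilde q^{\,2},\quad\tilde q\in\mathcal Q\setminus\{q\}.$$

*Proof.* Put $\omega=\omega_q$. If the assertion fails, there is a nonzero complex linear functional $\ell$ with
$$\operatorname{Re}\frac{\ell(\tilde q^{\,2})}{\tilde q(\omega)^4}\ge0\qquad\forall\tilde q\in\mathcal Q\setminus\{q\}.\tag{7}$$
The numbers $\omega,\omega^2$ are independent over $\mathbb R$. Therefore $\tilde q\mapsto\tilde q(\omega)$ maps $\mathcal Q$ affinely and bijectively onto a solid ellipse containing 0. Even if 0 lies on its boundary, the rays from 0 that enter its interior fill an open half-plane. Hence there is a segment $q_\tau$, $0\le\tau\le1$, interior to $\mathcal Q$, along which $q_\tau(\omega)$ is nonzero and turns through more than $3\pi/4$. (In this proof $\pi$ denotes the usual constant.)

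The polynomial $A(\tau)=\ell(q_\tau^2)$ has degree at most 2. Suppose it is nonzero. Write $A=A_1A_2$, where $A_1$ is monic of degree $\mu$ with only real roots and $A_2$ has no real roots. The argument of $A_2$ changes by at most $(2-\mu)\pi$, and that of $q_\tau(\omega)^4$ by more than $3\pi$. So the argument of $A_2(\tau)/q_\tau(\omega)^4$ changes by more than $(\mu+1)\pi$, and its real part changes sign at least $\mu+1$ times. By (7), $A_1$ changes sign at least as often, which is impossible.

Thus $A=0$. The same holds for all nearby segments, so $\ell(\tilde q^{\,2})$ vanishes on an open subset of the plane $\tilde q(0)=1$. Being a homogeneous polynomial in $\tilde q$, it vanishes on $\mathbb R_2[s]$. Polarization gives $\ell(s^k)=0$ for $0\le k\le4$, a contradiction. ■

Put $q_0=1+t^2$ and $\mathcal P_1=\{q_0,\ q_0\pm t/2,\ q_0\pm t^2/2\}\subset\mathcal Q$.

**LEMMA 3.** *There is a finite set $\mathcal P_0\subset\mathcal Q\setminus\mathcal P_1$ of at least nine rational quadratics, any three of them linearly independent, with the following property. For each $q\in\mathcal P:=\mathcal P_0\cup\mathcal P_1$ there are nonempty sets of quartics $\mathcal G_1(q),\mathcal G_2(q),\mathcal G_3(q)$ such that:*

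*(a) every quartic is a product of two members of $\mathcal P_0\setminus\{q\}$, and no factor occurs twice in the three sets taken together;*

*(b) for suitable positive rational numbers $\beta_{q,g}$,*
$$\sum_{g\in\mathcal G_l(q)}\beta_{q,g}\frac{g(s)}{g(\omega_q)^2}=0,\qquad l=1,2,3;$$

*(c) the numbers $1/g(\omega_q)$, $g\in\mathcal G_1(q)$, span $\mathbb C$ over $\mathbb R$.*

*Proof.* In Lemma 2, finitely many vectors already have the origin in the interior of their convex hull. This property, together with $g(\omega_q)\ne0$, persists under small independent perturbations of $q$ and of both factors of each $g$. By compactness, finitely many of the resulting neighbourhoods of points $q$ cover $\mathcal Q$.

For each of these neighbourhoods choose three perturbed lists of quartics. Choose their factors one at a time among the rational points of $\mathcal Q$, avoiding $\mathcal P_1$, the earlier choices, and the lines through pairs of earlier choices. Let $\mathcal P_0$ consist of all the factors. Each list has at least eleven members, since $\mathbb C_4[s]$ has real dimension ten.

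Every $q\in\mathcal P$ lies in one of the neighbourhoods, and we take its three lists. Then (a) holds, and (b) has a positive real solution. The coefficients of the linear system (b) lie in $\mathbb Q+\mathbb Q\omega_q$. It is thus equivalent to a rational system and has a positive rational solution. Finally, the vectors of one list span $\mathbb C_4[s]$ over $\mathbb R$, and evaluation at $s=\omega_q$ gives (c). ■

We also need the following fact:
$$\text{products of $k$ distinct members of $\mathcal P_0$ span $\mathbb R_{2k}[t]$ if $k\le|\mathcal P_0|-2$.}\tag{8}$$
To see it, view $k+2$ members as linear forms in three variables standing for $1,t,t^2$. Each pair has a common zero at which none of the others vanishes. The $\binom{k+2}2$ products omitting a pair are therefore independent, and so form a basis of the ternary forms of degree $k$. Substituting $1,t,t^2$ proves (8).

Let $\mathcal H$ be the finite family of the following polynomials. All have degree 18 and value 1 at the origin.

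- *Type I:* products of nine distinct members of $\mathcal P$.
- *Type II:* the products $q^3g_1g_2g_3$ and $q^2q^*g_1g_2g_3$, for $q\in\mathcal P$ and $g_l\in\mathcal G_l(q)$. Here $q^*\in\mathcal P_1\setminus\{q\}$ is fixed for each $q$.

Give a polynomial $h$ of type II the weight $b_h=\beta_{q,g_1}\beta_{q,g_2}\beta_{q,g_3}$. The weights of type I may be any positive rationals.

Let $\Pi=\prod_{q\in\mathcal P}q$. Denote by $\mathcal R$ the space of real rational functions that are $O(t^{-18})$ at infinity and whose poles are roots of $\Pi$ and have order at most 3.

**LEMMA 4.** *The functions $1/h$, $h\in\mathcal H$, span $\mathcal R$. For every $f\in\mathbb R_{18}[t]$ and every linear functional $\ell$ on $\mathbb R_{18}[t]$,*
$$f(t)\sum_{h\in\mathcal H}\frac{b_h\,\ell(h)}{h(t)^2}\in\mathcal R.\tag{9}$$

*Proof.* Each $1/h$ belongs to $\mathcal R$. Conversely, take an element of $\mathcal R$. By Lemma 3(c), its terms of order three at $\omega_q$ and $\bar\omega_q$ can be removed by subtracting a real combination of the functions $1/(q^3g_1g_2g_3)$. The terms of order two can then be removed using $1/(q^2q^*g_1g_2g_3)$. These operations introduce only simple poles elsewhere.

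After all $q$ have been treated, the remainder is a polynomial of degree at most $2(|\mathcal P|-9)$ divided by $\Pi$. By (8) with $k=|\mathcal P|-9=|\mathcal P_0|-4$, it is a combination of reciprocals of type I.

The function in (9) is $O(t^{-18})$, and the terms of type I have at most double poles. Group the terms of type II by $q$ and by the prefix $c\in\{q^3,q^2q^*\}$. With $\ell$ acting in the variable $s$, a group sums to
$$\frac{\ell\big(c(s)B_1(s,t)B_2(s,t)B_3(s,t)\big)}{c(t)^2},\qquad B_l(s,t)=\sum_{g\in\mathcal G_l(q)}\beta_{q,g}\frac{g(s)}{g(t)^2}.$$
By Lemma 3(b), each $B_l$ vanishes at $t=\omega_q$ and $t=\bar\omega_q$, identically in $s$. The poles of the group at these points thus have order at most $6-3=3$. By Lemma 3(a), its other poles have order at most 2. ■

Fix a product $g_0$ of eight distinct members of $\mathcal P_0$ and put $h_0=g_0q_0$. Define a curve in $\mathbb R^{18}$ by
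$$\gamma(t)=\frac{(t,t^2,\dots,t^{18})}{h_0(t)}.$$
It satisfies $\gamma(0)=0$ and $\gamma'(0)=e_1$. For $h\in\mathcal H$, write $h-h_0=\sum_{k=1}^{18}c_kt^k$ and set $L_h(y)=1+\sum_kc_ky_k$. Then
$$L_h(\gamma(t))=h(t)/h_0(t).$$
Let $\mathcal L$ be the span of the functions $1/L_h$ of $y\in\mathbb R^{18}$. By Lemma 4, the restrictions of its elements to $\gamma$ form the space $h_0\mathcal R$. The later sections use only the following properties.

**PROPOSITION 2.** *There are positive rational weights $(b_h^+)$ and $(b_h^-)$ such that:*

*(i) Every polynomial in $y$ of degree at most 2 agrees on $\gamma$ with an element of $\mathcal L$.*

*(ii) For either sign, every affine function $f$ and every $v\in\mathbb R^{18}$, so does*
$$f(y)\sum_h\frac{b_h^\pm L_h(v)}{L_h(y)^2}.$$

*(iii) For $k=2,\dots,18$ there is $Z_k\in\mathcal L$ that vanishes on $\gamma$ and has $\nabla Z_k(0)=e_k$.*

*(iv) The functions $R^\pm=\sum_hb_h^\pm/L_h^2$ satisfy $\partial_1R^\pm(0)=\pm1$.*

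*For rational data, the elements of $\mathcal L$ can be taken to be rational combinations of the $1/L_h$.*

*Proof.* (i) The restriction to $\gamma$ has the form $f/h_0^2$ with $\deg f\le36$, and $f/h_0^3\in\mathcal R$.

(ii) The number $L_h(v)$ is a linear functional of $h$, as is seen by writing $h-h(0)h_0$ in place of $h-h_0$. Also $f(\gamma(t))h_0(t)\in\mathbb R_{18}[t]$. So (9) proves the assertion for any of the weights allowed above, and for their positive multiples.

(iii) Let $\delta$ be $t/2$ or $t^2/2$, and let $g$ be a product of seven distinct members of $\mathcal P_0$. The polynomials
$$h_1=gq_0(q_0+\delta),\qquad h_2=gq_0(q_0-\delta),\qquad h_3=g(q_0+\delta)(q_0-\delta)$$
are of type I and satisfy
$$\frac1{h_1}+\frac1{h_2}-\frac2{h_3}=0,\qquad h_1+h_2-2h_3=2g\delta^2.$$
Thus $1/L_{h_1}+1/L_{h_2}-2/L_{h_3}$ vanishes on $\gamma$, and its gradient at 0 is the coefficient vector of $-2g\delta^2$. By (8), these polynomials span $t^2\mathbb R_{14}[t]+t^4\mathbb R_{14}[t]$, which is the span of $t^2,\dots,t^{18}$.

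(iv) For $h=g_0(q_0\mp t/2)$ we have $\partial_1(L_h^{-2})(0)=\pm1$. Increase the weight of this polynomial until $\partial_1R^\pm(0)$ has the required sign, and then rescale all weights.

The last assertion holds because a consistent rational linear system has a rational solution. ■

All objects of this section are now fixed. Constants depending only on them are called *absolute*.

## 5. Diagonal markets

Let $r\ge1$, and let $f:\mathbb R^r\to\mathbb R^r$ have components of the form
$$f_l(u)=c_l+\sum_k(c_{lk}u_k+c'_{lk}u_k^2).\tag{10}$$
Assume that, for some positive integer $M$,
$$u\ge0\ \text{ and }\ u_lf_l(u)\ge0\text{ for all }l\quad\Longrightarrow\quad|u|_1\le M.\tag{11}$$

**Problem (CP).** Find $u\ge0$ with $f(u)\le0$ and $u_lf_l(u)=0$ for all $l$.

**PROPOSITION 3.** *There is an absolute even integer $N>0$ such that, under (10)–(11), some expenditure system with $m=18r+19$ traders and $O(r)$ goods has these properties:*

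*(i) For all $j,i$, we have $Nw_{ji}/2\in\{1,\dots,N\}$ and $a_{ji}>Nb_i$. One good, labelled 0, has all weights equal to 1 and $b_0=(m+2)N$.*

*(ii) For certain traders $j_1,\dots,j_r$, the formula $u_l=4M\alpha_{j_l}$ is a bijection from the solutions of (VI) onto those of (CP). If $u>0$, then $\alpha>0$.*

*For rational $f$, the system is rational and computable in polynomial time from $f$ and $M$.*

*Proof.* We use variables $y=(y^0,\dots,y^r)\in(\mathbb R^{18})^{r+1}$. Split them as $y=(u,z)$, where $u_l=y^l_1$ for $1\le l\le r$ and $z$ collects all other coordinates. The additional block $y^0$ will serve to keep
$$R(y)=R^-(y^0)+\sum_{l=1}^rR^+(y^l)$$
constant.

*Step 1. A manifold.* Near the origin, parametrize $\gamma$ by its first coordinate as $\psi(v)=ve_1+O(v^2)$. All coordinates of $\psi(v)$ are positive for small $v>0$. By Proposition 2(iv),
$$\chi_\pm(v):=\pm\big(R^\pm(\psi(v))-R^\pm(0)\big)=v+O(v^2).$$
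Let $\rho>0$ be a small absolute rational constant. For $u\ge0$ with $|u|_1\le\rho$, put
$$u_0=\chi_-^{-1}\Big(\sum_{l=1}^r\chi_+(u_l)\Big),\qquad(u,\zeta(u))=(\psi(u_0),\dots,\psi(u_r)).$$
Let $X$ be the set of these points. Then $R=R(0)$ on $X$. For small $v\ge0$, each of $\chi_+(v)$, $\chi_-^{-1}(v)$ and $|\psi(v)|_1$ lies between $0.9v$ and $1.1v$. Consequently
$$\zeta(u)\ge0,\qquad|(u,\zeta(u))|_1\le3|u|_1.\tag{12}$$

By Proposition 2(i)–(ii), choose $W^\pm\in\mathcal L$ agreeing on $\gamma$ with $\pm(R^\pm-R^\pm(0))$. After subtracting multiples of the $Z_k$, we have $\nabla W^\pm(0)=e_1$. Define a map $Z$, with one component for each coordinate of $z$, by
$$Z_{(l,k)}(y)=Z_k(y^l)\quad(k\ge2),\qquad Z_{(0,1)}(y)=W^-(y^0)-\sum_{l=1}^rW^+(y^l).$$
It vanishes on $X$, and $D_zZ(0)=I$. The matrix $D_zZ(y)-I$ is block diagonal apart from one row, and its entries in the columns of block $l$ are $O(|y^l|_1)$. Its operator norm is therefore $O(|y|_1)$, with an absolute constant.

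We may thus fix $\rho$, independently of $r$ and $f$, so that on the convex set $\Omega=\{|y|_1\le3\rho\}$ we have $\frac12\le L_h(y^l)\le2$ and $\|D_zZ-I\|\le\frac14$. For $y=(u,z)\ge0$ with $|y|_1\le\rho$, put $\varepsilon=z-\zeta(u)$. Integration along the segment from $(u,\zeta(u))$ to $y$ gives
$$|Z(y)-\varepsilon|\le\tfrac14|\varepsilon|.\tag{13}$$
Finally, replace $f(u)$ by $f(4Mu/\rho)$. The bound in (11) becomes $\rho/4$.

*Step 2. Traders and goods.* Introduce a trader $(l,k)$ for every coordinate of $y$, and one more trader $*$. Identify $\Delta$ with $\{y\ge0:|y|_1\le\rho\}$ through
$$\alpha_{(l,k)}=y^l_k/\rho,\qquad\alpha_*=1-\langle\mathbf 1,y\rangle/\rho.$$
For $0\le l\le r$ and $h\in\mathcal H$, introduce a good $i=(l,h)$. Its weight is $L_h(\rho e_k)$ for trader $(l,k)$ and 1 for all traders outside block $l$. Thus $L_i(\alpha)=L_h(y^l)$. Take $b_i=b_h^+$ for $l\ge1$ and $b_i=b_h^-$ for $l=0$.

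The weights belong to an absolute finite set of rationals in $[\frac12,2]$, so an absolute $N$ as in (i) exists. Add the good 0 described in (i).

*Step 3. The terms with double poles.* Let $\mathcal L_r$ be the span of all the $1/L_i$, regarded as functions of $y$. Put
$$J_j=\alpha_j\sum_i\frac{b_iw_{ji}}{L_i^2}.$$
Then $J_*=\alpha_*(b_0+R(y))$. For $j=(l,k)$, with the sign belonging to block $l$,
$$J_j=\alpha_j\big(b_0+R(y)\big)+\alpha_j\sum_hb_h^\pm\frac{L_h(\rho e_k)-L_h(0)}{L_h(y^l)^2}.$$
Since $R$ is constant on $X$, Proposition 2(i)–(ii) provides $\tilde J_j\in\mathcal L_r$ agreeing with $J_j$ on $X$, for every trader $j$. By (10) and Proposition 2(i), there are also $\tilde f_l\in\mathcal L_r$ agreeing with $f_l(u)$ on $X$.

Let a positive integer $\Lambda$ be a Lipschitz constant on $\Omega$ for all $\tilde J_j-J_j$ and all $\tilde f_l$. On $\Delta$ we then have
$$|\tilde J_j(y)-J_j(y)|\le\Lambda|\varepsilon|,\qquad|\tilde f_l(y)-f_l(u)|\le\Lambda|\varepsilon|.\tag{14}$$
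Put $\Theta=8m\Lambda$. Set $T_*=0$, $T_{(l,1)}=\tilde f_l$ for $l\ge1$, and $T_j=-\Theta Z_j$ for the coordinates $j$ of $z$. Choose the $a_{ji}$ so that
$$\sum_i\frac{a_{ji}}{L_i}=\tilde J_j+T_j+K\sum_i\frac1{L_i}.$$
Here $K$ is one integer, common to all traders and large enough to give $a_{ji}>Nb_i$.

The term containing $K$ cancels from each difference $E_j-E_*$. Let $G$ be the vector of these differences for the coordinates of $z$. By (13) and (14),
$$|E_{(l,1)}-E_*-f_l(u)|\le3\Lambda|\varepsilon|\quad(l\ge1),\qquad|G+\Theta\varepsilon|\le\tfrac12\Theta|\varepsilon|.\tag{15}$$

*Step 4. The solutions.* Suppose $y$ solves (VI), and put $\nu=\max_jE_j-E_*\ge0$. Then $G\le\nu\mathbf 1$, with equality in the coordinates where $z$ is positive. As $\zeta(u)\ge0$, it follows that $\langle G-\nu\mathbf 1,\varepsilon\rangle\ge0$. Together with (15) this gives
$$\nu\langle\mathbf 1,\varepsilon\rangle\le\langle G,\varepsilon\rangle\le-\tfrac12\Theta|\varepsilon|^2,\qquad\text{and hence}\qquad|\varepsilon|\le\frac{2\sqrt m\,\nu}{\Theta}\le\frac{\nu}{4\Lambda}.\tag{16}$$

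Assume $\nu>0$. Then $\alpha_*=0$, so $|y|_1=\rho$. For every $l\ge1$ with $u_l>0$, (15) and (16) yield $f_l(u)\ge\nu-3\Lambda|\varepsilon|>0$. Hence $|u|_1\le\rho/4$ by (11). But (16) also gives $\langle\mathbf 1,\varepsilon\rangle\le0$, so (12) implies
$$\rho=|y|_1\le|(u,\zeta(u))|_1\le3\rho/4,$$
a contradiction. Thus $\nu=0$ and $\varepsilon=0$. By (15), $u$ solves (CP).

Conversely, let $u$ solve (CP). Then $|u|_1\le\rho/4$, so $y=(u,\zeta(u))$ lies in $\Delta$ and has $\alpha_*>0$. By (15) with $\varepsilon=0$, it solves (VI). If $u>0$, then $u_0>0$ and $y>0$. Undoing the rescaling proves (ii).

Each $\tilde J_j+T_j$ is a linear combination of $O(r)$ copies of finitely many fixed rational elements of $\mathcal L$, with coefficients computable in polynomial time. Since $L_i\ge\frac12$ on $\Omega$, termwise differentiation provides a value of $\Lambda$ in polynomial time. This proves the last assertion. ■

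Lemma 1 turns this system into a market. The numbers $b_i$ are absolute constants, except for the integer $b_0=O(r)$, so their decompositions into squares can be found by exhaustive search. We obtain the following.

**THEOREM 1.** *Under (10)–(11), the solution set of (CP) is represented by a diagonal market with $O(r)$ traders and goods. All solutions of this market have $\pi>0$ and all $x_j>0$. Those corresponding to $u>0$ also have $\langle\pi,x_j\rangle=1$ and $\nabla V_j(x_j)<0$ for every $j$. For rational $f$, the representation is rational and computable in polynomial time from $f$ and $M$.*

## 6. Euclidean markets

To make all Hessians equal to the identity, we replace each trader by $N$ copies. A weight then becomes the number of copies that want the good.

**THEOREM 2.** *Under (10)–(11), the solution set of (CP) is represented by a Euclidean market with $O(r)$ traders and goods, all of whose solutions have $\pi>0$. For rational $f$, the representation is rational and computable in polynomial time from $f$ and $M$.*

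*Proof.* Start from the system of Proposition 3 and put $k_{ji}=Nw_{ji}/2$. The new traders are the pairs $(j,\sigma)$ with $\sigma\in\mathbb Z/N\mathbb Z$. All new weights are 0 or 1. A good is therefore described by its set $T$ of participants, its number $b$, and the participants' coefficients $a$. We use three kinds of goods.

1. One good has all traders as participants, with $b=N^2$ and coefficient $a_{j0}$ for $(j,\sigma)$.
2. For each old good $i\ne0$ and each residue $\sigma$, one good has participants $(j,\sigma+l)$, for all $j$ and $0\le l<k_{ji}$. It has $b=b_i/2$ and coefficients $a_{ji}/(2k_{ji})$.
3. For each $\sigma$, let $U_\sigma$ consist of the traders $(j,\sigma)$ for all $j$. Let $U_{j\sigma}$ arise from it by replacing $(j,\sigma)$ with $(j,\sigma+1)$. Each of these $(m+1)N$ sets carries a good with $b=1$ and all coefficients equal to $2+K'$. The integer $K'>0$ is chosen below.

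By Proposition 3(i), this is an expenditure system. Denote its map (5) by $E'$. For $\beta$ in its simplex, write
$$\alpha_j=\sum_\sigma\beta_{j\sigma},\qquad\bar\beta_{j\sigma}=\alpha_j/N,\qquad\delta=\beta-\bar\beta.$$
The sum of the coordinates of $\beta$ over $T$ is denoted by $\beta(T)$.

For the three kinds, $\bar\beta(T)$ equals $1$, $L_i(\alpha)/2$ and $1/N$, respectively, and is always at least $1/N$. The three kinds contribute to $E'_{j\sigma}(\bar\beta)$ the amounts
$$a_{j0}-N\alpha_j,\qquad\sum_{i\ne0}\Big(\frac{a_{ji}}{L_i(\alpha)}-\frac{b_iw_{ji}\alpha_j}{L_i(\alpha)^2}\Big),\qquad(m+1)N(2+K'-\alpha_j).$$
Since $b_0=(m+2)N$,
$$E'_{j\sigma}(\bar\beta)=E_j(\alpha)+(m+1)N(2+K').\tag{17}$$
The solutions with $\delta=0$ thus correspond exactly to the solutions of the old system. It remains to exclude all others.

Let $\beta$ be any solution. Then $\langle E'(\beta),\delta\rangle\ge0$, while $\langle E'(\bar\beta),\delta\rangle=0$ by (17). Hence
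$$\langle E'(\beta)-E'(\bar\beta),\delta\rangle\ge0.\tag{18}$$
First omit the terms containing $K'$. Let $A$ bound all the remaining coefficients, and let $n'$ be the number of goods. One good contributes to (18) the amount
$$\Gamma=\sum_{c\in T}\delta_c\big(\phi_c(\beta)-\phi_c(\bar\beta)\big),\qquad\phi_c(\beta)=\frac{a_c}{\beta(T)}-\frac{b\beta_c}{\beta(T)^2}>0.$$

We claim that $\Gamma\le16AN^2|\delta|_1^2$. If $|\delta|_1\le1/(2N)$, the sum over $T$ is at least $1/(2N)$ along the segment from $\bar\beta$ to $\beta$. Every partial derivative of $\phi_c$ is then at most $16AN^2$ in absolute value, and the claim follows. Otherwise, positivity gives
$$\Gamma\le\sum_{c\in T}\beta_c\phi_c(\beta)+\sum_{c\in T}\bar\beta_c\phi_c(\bar\beta)\le2A\le8AN^2|\delta|_1^2.$$

For a set $U$ of the third kind, the omitted term contributes
$$K'\delta(U)\Big(\frac1{\beta(U)}-\frac1{\bar\beta(U)}\Big)\le-K'\delta(U)^2.$$
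Moreover, $\delta(U_{j\sigma})-\delta(U_\sigma)=\delta_{j,\sigma+1}-\delta_{j\sigma}$ and $\sum_\sigma\delta_{j\sigma}=0$. These relations imply $|\delta|_1\le2mN^2\max_U|\delta(U)|$. Thus (18) gives
$$0\le\Big(16An'N^2-\frac{K'}{4m^2N^4}\Big)|\delta|_1^2.$$
Taking $K'>64An'm^2N^6$ forces $\delta=0$. Lemma 1 now yields the Euclidean market, and the good of the first kind yields (4). ■

## 7. Solution sets and exact computation

By a *circuit* we mean a finite computation from inputs and real constants using sums, differences, constant multiples, products and maxima. Its *product depth* is the largest number of product gates along a path, not counting constant multiples.

**THEOREM 3.** *Let $F:[0,1]^d\to[0,1]^d$ be computed by a circuit with $s$ gates. Its fixed point set is represented by a Euclidean market with $O(s+d)$ traders and goods. The representation is rational if the constants are rational. If, in addition, the product depth is bounded by a fixed number, it is computable in polynomial time.*

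*Proof.* Let $u_1,\dots,u_d$ be the inputs. We introduce further variables
$$u_l=[\varphi_l(u_1,\dots,u_{l-1})]^+,\qquad d<l\le r,\tag{19}$$
with each $\varphi_l$ of the form (10). They are chosen so that, for inputs in the cube, every gate value is a fixed affine function of the variables.

- Linear gates need no new variable.
- A maximum needs one, since $\max(v,v')=v'+[v-v']^+$.
- A product is a linear combination of two squares. To square $v$, choose an integer $c$ exceeding $|v|$ on the cube, and introduce $u'=[v+c]^+$ and $u''=[(u')^2]^+$. Both are positive for inputs in the cube, and $v^2=u''-2cu'+c^2$.

Let the last $d$ variables be $u_{r-d+l}=[1-F_l]^+$. Then $r=O(s+d)$. Define
$$f_l(u)=1-u_{r-d+l}-u_l\quad(l\le d),\qquad f_l(u)=\varphi_l(u_1,\dots,u_{l-1})-u_l\quad(l>d).$$
Problem (CP) is equivalent to (19) together with $u_l=[1-u_{r-d+l}]^+$ for $l\le d$. These equations place the inputs in the cube and say that they form a fixed point of $F$. Projection to the inputs is therefore a bijection from the solutions of (CP) onto the fixed point set.

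The premise of (11) implies $u_l\le1$ for $l\le d$, and $u_l\le[\varphi_l]^+$ for $l>d$. Replacing coefficients by their absolute values gives successive integer bounds on all variables, and hence an $M$. Theorem 2 now applies.

For bounded product depth, only boundedly many squarings occur along any chain of dependencies. The shifts $c$, the coefficients of $f$ and the bound $M$ can then be computed with polynomial bit length. ■

**THEOREM 4.** *(i) Every nonempty compact semialgebraic set $Y\subset\mathbb R^d$ is represented by a Euclidean market. Hence, up to homeomorphism, the solution sets of Euclidean markets, and likewise of diagonal markets, are exactly the nonempty compact semialgebraic sets.*

*(ii) Every nonempty compact real algebraic set $Y\subset\mathbb R^d$ is represented by a diagonal market all of whose solutions satisfy*
$$\pi>0,\qquad x_j>0,\qquad\langle\pi,x_j\rangle=1,\qquad\nabla V_j(x_j)<0\qquad(j=1,\dots,m).$$

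*Proof.* After a translation and a positive scaling, $Y\subset(0,1)^d$. Fix $y_0\in Y$. We use the device of Robbins (1967): if a continuous function $\theta:[0,1]^d\to[0,1]$ vanishes exactly on $Y$, then
$$F(y)=y+\theta(y)(y_0-y)\tag{20}$$
maps the cube into itself and has fixed point set $Y$.

(i) A closed semialgebraic set is a finite union of sets defined by finitely many weak polynomial inequalities (Bochnak, Coste and Roy, 1998, Theorem 2.7.2). Write $Y=\bigcup_k\bigcap_l\{g_{kl}\ge0\}$ and apply Theorem 3 to (20) with
$$\theta=\min\Big(1,\ \min_k\sum_l[-g_{kl}]^+\Big).$$
The converse is Proposition 1.

(ii) Write $Y=\{g=0\}$ and take $\theta=cg^2$ with small $c>0$. The circuit needs no maxima, and its fixed points lie in the open cube. Every solution of the problem (CP) built in Theorem 3 therefore has $u>0$. Apply Theorem 1. ■

**REMARK.** In (ii) the market cannot be Euclidean unless $Y$ is a single point. Indeed, consider a solution of a Euclidean market with $\pi>0$ and all $x_j>0$. Put $v=\sum_jD_j-S$ and $\sigma=\sum_j\alpha_j$. Summing $x_j=D_j-\alpha_j\pi$ gives $v=\sigma\pi$. If $v=0$, then all $x_j=D_j$. Otherwise (2) gives
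$$\alpha_j/\sigma=[\langle v,D_j\rangle-\sigma]^+/|v|^2.$$
These ratios sum to 1 for at most one $\sigma$. So at most one allocation arises in this way. This is the classical aggregation argument, and Theorem 4(i) shows how completely its conclusion fails once some purchases may be zero.

The class FIXP consists of the search problems reducible to finding an exact fixed point of a self-map of a box given by an algebraic circuit with rational constants. We use polynomial-time separable linear reductions, in which each coordinate of the answer is recovered as a rational affine function of one coordinate of the solution. The class $\exists\mathbb R$ consists of the decision problems reducible in polynomial time to the existential theory of the reals.

**THEOREM 5.** *For rational diagonal markets, with $m$ and $n$ part of the input, finding an exact solution $(\pi,x)$ of (P) is FIXP-complete. Deciding whether (P) has more than one solution is $\exists\mathbb R$-complete. Both statements remain true for Euclidean markets.*

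*Proof.* Membership follows from (3) and from (1)–(2), respectively.

Finding a Nash equilibrium of a three-player game is FIXP-complete (Etessami and Yannakakis, 2010). Following that paper, let $v(y)$ be the vector of expected payoffs of the pure strategies. Let $F(y)$ be the Euclidean projection of $y+v(y)$ onto the product of the three strategy simplices. This maps the cube into itself, and its fixed points are the Nash equilibria.

The projection of a vector $w$ onto a unit simplex is $[w-\vartheta\mathbf 1]^+$, where
$$\vartheta=\max_k\frac{w_{(1)}+\dots+w_{(k)}-1}{k}$$
and $w_{(1)}\ge w_{(2)}\ge\cdots$ are its ordered coordinates. A sorting network thus gives a circuit for $F$ of polynomial size and product depth 1. Theorem 3 and (4) provide the reduction.

It is $\exists\mathbb R$-complete to decide whether finitely many quadratic polynomials with integer coefficients have a common zero in the unit ball (Schaefer, 2013). By a rational affine change, place the ball inside $(0,1)^d$. Write it as $\{g\le0\}$ with $g$ quadratic, and call the transformed polynomials $g_l$. Put
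$$\theta=\min\Big(1,\ [g]^++\sum_lg_l^2\Big),\qquad F(y)=(1-\theta(y))\,y.$$
This circuit has product depth at most 3. Its fixed points are the origin, which lies outside the ball, and the common zeros in the ball. The market of Theorem 3 has more than one solution exactly when such a zero exists. ■

## 8. Examples

**A. Continua of interior equilibria.** Take for $Y$ the sphere $\{y\in\mathbb R^d:|y|=1\}$, with $d\ge2$. Theorem 4(ii) gives a diagonal market whose entire set of equilibrium prices is homeomorphic to this sphere. At each of these prices every trader buys every good, spends the whole budget, and would like more of each good. Thus separability, strict convexity and interior purchases do not guarantee even one isolated solution.

**B. A unique solution without a formula in radicals.** Let
$$g(y)=y^5-4y+2,\qquad F(y)=\min\big(1,[y+g(y)]^+\big).$$
The polynomial $g$ is convex on $[0,1]$, and $g(0)>0>g(1)$. Its unique zero $\xi$ in this interval is the only fixed point of $F$. By Theorem 3, some rational Euclidean market has exactly one solution, and $\xi$ is a rational affine function of one of its purchases.

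By Eisenstein's criterion $g$ is irreducible. It has exactly three real roots, so its Galois group is the symmetric group of degree five. That purchase is therefore not expressible by radicals. Neither is the price vector, because (2) places all purchases in the field generated by the prices.

The same construction applies to any real algebraic number, after an isolating interval with rational endpoints is mapped onto $[0,1]$ and the sign of its minimal polynomial is chosen suitably. Hence every real number field is generated by one purchase at the unique equilibrium of a rational Euclidean market.
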